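# Tensor Block Coordinate Ascent for Hypergraph Matching Can Be Slower Than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph matching can be approached by maximizing the multilinear form of the affinity tensor one argument at a time. Nguyen, Tudisco, Gautier and Hein proved that their third-order algorithms of this kind terminate, and left the number of iterations open. We show that for every fixed order $d\ge2$, block coordinate ascent on the unmodified multilinear form takes $|M|^{d-1-o(1)}$ iterations in the worst case. Here $M$ is the set of matchings and the number of points tends to infinity. In particular, their homotopy algorithm Adapt-BCAGM3 can need $(n_1!)^{2-o(1)}$ iterations to match two sets of $n_1$ points, although there are only $n_1!$ matchings. The hard tensors are symmetric and nonnegative, with integer entries of polynomial bit length. They are not derived from geometric features. The lower bound holds from the usual all-ones starting point and, from a suitable feasible starting point, for every order of the block updates.

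## 1 Introduction

Many correspondence problems in computer vision are modeled as graph or hypergraph matching. Hypergraphs can express relations among three or more points, such as the angles of a triangle, which do not change under scaling. The price is a polynomial objective of higher degree over the set $M$ of assignment matrices.

Nguyen et al. [11, 12] replace this polynomial by its multilinear form and optimize one argument at a time. Each step is a linear assignment problem (LAP), and the resulting algorithms are fast and accurate in their experiments. They prove finite termination and analyze the cost of one iteration, but remark that the number of iterations is hard to bound [12, Section 4].

In this paper we determine how far that guarantee can be improved. One might expect a monotone method to be at worst comparable to trying all matchings. However, the method keeps $d$ matchings at once, and we show that it can use nearly all the information in $d-1$ of them as a counter. The worst-case number of iterations is $|M|^{d-1-o(1)}$, which matches a simple upper bound of $|M|^{d-1}$. For third-order tensors this is almost the square of the number of candidates in an exhaustive search.

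The lower bound applies to the initial phase of BCAGM3, in which the form is not modified, and to the homotopy method Adapt-BCAGM3. For the variants that alternate between an LAP and a quadratic assignment problem (QAP), we show that the exponent in this phase is $1$ if the QAP is solved exactly. The proofs are collected in the appendix.

### 1.1 Related Work

Tensor block coordinate ascent for hypergraph matching was introduced for order four in [11] and for order three in [12]. For order two it is the alternating algorithm for the bilinear assignment problem, studied by Sokol et al. [14]. We know of no earlier lower bound on the number of iterations of the algorithms in [12].

The closest result concerns best-response dynamics. Durand and Gaujal [4] show that the worst case for a potential game with $d$ players and $A$ strategies each is $dA^{d-1}$ moves. Our upper bound is the same count. Their potential is an unrestricted table, which for $A=|M|$ has $|M|^d$ entries. An affinity tensor has only polynomially many entries, and its form is linear in each argument. We show that the same exponent is reached under these restrictions.

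For succinctly described objectives, exponentially long ascents are known for threshold networks [6], for local Max-Cut [13] and for sparse valued constraint problems [3, 8, 9]. We use the standard idea from this literature of a counter with geometrically increasing weights. A bound of the form $2^{\Omega(n_1)}$ would not suffice here, since $|M|\ge n_1!$. To reach the exponent $d-1$, almost every row of the assignment matrices must hold a digit with nearly $n_2^{d-1}$ values, even though the rows compete for columns.

A single digit of our counter resembles a snake in a power of a complete graph [1]. It is encoded by a redundant Chinese remainder code, see [5].

### 1.2 Notation

We write $\mathcal F$ for a tensor, $F$ for its multilinear form and $\mathbf 1$ for the all-ones vector. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed condition holds and $0$ otherwise. Logarithms are natural. The order $d\ge2$ is fixed, implied constants may depend on $d$, and $o(1)$ refers to $n_1\to\infty$, uniformly in $n_2\ge n_1$.

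## 2 Hypergraph Matching Formulation

Let $n_1\le n_2$ and $n=n_1n_2$. The set $M\subset\{0,1\}^n$ consists of the $n_1\times n_2$ matrices with exactly one $1$ in each row and at most one in each column. A *correspondence* is a pair of a row and a column. A matrix *contains* it if the corresponding entry is $1$.

An *affinity tensor* of order $d$ is a symmetric nonnegative tensor indexed by correspondences, whose entries vanish unless the $d$ correspondences have distinct rows and distinct columns. Its multilinear form is
$$F(\mathbf x^1,\dots,\mathbf x^d)=\sum_{i_1,\dots,i_d}\mathcal F_{i_1\dots i_d}\,\mathbf x^1_{i_1}\cdots\mathbf x^d_{i_d}.$$
The matching problem is to maximize $S(\mathbf x)=F(\mathbf x,\dots,\mathbf x)$ over $M$.

An *update* of block $k$ replaces $\mathbf x^k$ by any maximizer of $F$ over $M$, with the other arguments fixed. This is an LAP and can be solved by the Hungarian method [10]. An *iteration* updates the blocks $1,\dots,d$ in turn. An update or iteration is *ascending* if it starts in $M^d$ and strictly increases $F$. A tuple in $M^d$ is a *blockwise maximum* if it admits no ascending update.

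We recall the third-order algorithms of [12]. They work with $F_\alpha=F+\alpha G$, where
$$G(\mathbf x,\mathbf y,\mathbf z)=\sum_{i=1}^n\langle\bar{\mathbf e}_i,\mathbf x\rangle\langle\bar{\mathbf e}_i,\mathbf y\rangle\langle\bar{\mathbf e}_i,\mathbf z\rangle,\qquad \bar{\mathbf e}_i=\tfrac13\mathbf 1+\tfrac23\mathbf e_i .$$

- **BCAGM3** performs iterations on $F_\alpha$. An iteration *stalls* if it leaves the value unchanged. The algorithm then selects the best $\mathbf u$ among its three arguments. It restarts from $(\mathbf u,\mathbf u,\mathbf u)$ if this strictly increases $F_\alpha$, and returns $\mathbf u$ otherwise.
- **BCAGM3+$\Psi$** does the same for $F_\alpha(\mathbf x,\mathbf y,\mathbf y)$. It updates $\mathbf x$ by an LAP and then $\mathbf y$ by a QAP subroutine $\Psi$.
- **Adapt-BCAGM3** and **Adapt-BCAGM3+$\Psi$** start with $\alpha=0$ and change $\alpha$ only at a stall.

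In [12], the first two algorithms are also run with $\alpha=0$ first, and all experiments start from the all-ones vector. Thus, until the first stall, each method performs block coordinate ascent on the unmodified form $F$.

## 3 Mathematical Foundations for the Lower Bound

We begin with the upper bound, which is the count from [4].

**Proposition 3.1.** *For every tensor of order $d$, a run has at most $|M|^{d-1}$ ascending iterations. If the blocks are updated in an arbitrary order, it has at most $d|M|^{d-1}$ ascending updates.*

Our main result shows that the exponent cannot be lowered.

**Theorem 3.2.** *For every $d\ge2$ there are constants $c,n_0$ with the following property. Let $n_0\le n_1\le n_2$ and*
$$K=|M|^{\,d-1-c\log\log n_1/\log n_1}.$$
*Then there is an affinity tensor of order $d$ for which the following hold, however ties are broken.*

1. *From the starting point $(\mathbf 1,\dots,\mathbf 1)$, the first iteration changes the value of $F$ and is followed by at least $K$ consecutive ascending iterations.*
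2. *There is a starting point in $M^d$ from which every sequence of updates that reaches a blockwise maximum contains at least $K$ ascending updates.*
3. *The entries of the tensor are integers with $O(n_1\log n_2)$ bits, and $O(n_1n_2^{\max\{2,d-1\}})$ of them are nonzero.*

**Discussion.** Statement 2 shows that a better choice of blocks does not help. It covers random orders and the maximum block improvement rule [2].

The construction has three parts. We first build one digit, which is spread over the $d$ blocks so that any $d-1$ of them determine it. This redundancy is needed because an update ignores the old content of its block. We then couple almost $n_1$ digits so that they perform a depth-first search, skipping the values for which two digits would need the same column. Finally, we realize this process by a symmetric tensor.

We use the following parameters, with $n_1$ sufficiently large:
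$$L=\lfloor\log n_1\rfloor\ge2d,\qquad Q=\Big\lfloor\frac{n_2-d}{L+8d}\Big\rfloor,\qquad q_k=1+(r_0+k)\,d!\quad(1\le k\le d),$$
where $r_0$ is the largest integer with $q_d\le Q$. The $q_k$ are pairwise coprime, because a prime dividing two of them would divide $d!$. Put
$$N=q_1\cdots q_{d-1}\ge2,\qquad b=\min\{\lfloor (n_1-d)/L\rfloor,\,q_1\},\qquad m=Lb .$$
There will be $m$ digits, arranged in $L$ groups of size $b$.

### 3.1 A Single Digit

A digit holds a word of length $d$, whose $k$-th letter will be stored in block $k$. The letters are $\mathsf A_t$ for $0\le t\le N$ and $\mathsf B_t,\mathsf C_t,\mathsf D_t$ for $0\le t<N$. We abbreviate $\bot=\mathsf A_0$ and $\top=\mathsf A_N$. Informally, $\mathsf C$ means that a column has been claimed, $\mathsf B$ that a claim was blocked, and $\mathsf D$ that the lower digits are done.

Powers denote repetition. For $0\le t<N$, the *transitions* are
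$$\begin{aligned}
&\text{(T1)}\quad \mathsf A_t^d\to\mathsf C_t^h\mathsf B_t^{d-h}&&(0\le h\le d),\\
&\text{(T2)}\quad \mathsf C_t^h\mathsf B_t^{d-h}\to\mathsf A_{t+1}^d&&(0\le h<d),\\
&\text{(T3)}\quad \mathsf C_t^d\to\mathsf D_t^d,\\
&\text{(T4)}\quad \mathsf D_t^d\to\mathsf A_{t+1}^d,\\
&\text{(T5)}\quad \top^d\to\bot^d .
\end{aligned}$$
A transition $U\to V$ is carried out from left to right. For $0\le\kappa<d$, we call $V_1\cdots V_\kappa U_{\kappa+1}\cdots U_d$ a *legal word at step $\kappa$*. Every target $V$ is itself a legal word at step $0$.

The letters $\mathsf A_t,\mathsf B_t,\mathsf C_t,\mathsf D_t$ have the values $4t,4t+1,4t+2,4t+3$. The value $v(w)$ of a legal word is the sum of the values of its letters, except that
$$v(\bot^\kappa\top^{d-\kappa})=\kappa-d\qquad(1\le\kappa<d).$$
In particular, $-d<v(w)\le4Nd$.

**Lemma 3.3.** *Let $w$ be a legal word at step $\kappa$, and let the legal word $w'$ differ from $w$ exactly in position $k$.*

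1. *If $k\ne\kappa+1$, then $v(w')\le v(w)-1$, unless (a) $w'$ is obtained by turning the first $\mathsf B_t$ of $w$ into $\mathsf C_t$, or (b) $w=\bot\top^{d-1}$ and $w'=\top^d$.*
2. *Let $k=1$. If $w=\mathsf C_t^d$, then $w'_1=\mathsf D_t$. If $w=\bot^d$, then $w'_1\in\{\mathsf B_0,\mathsf C_0\}$. If $w=\top^d$, then $w'_1=\bot$.*

A single row cannot in general distinguish $N$ subscripts, so we store only residues. The *code* of a letter $\mathsf X_t$ in position $k$ is $(\mathsf X,\,t\bmod q_k)$, except that $\bot$ and $\top$ have codes of their own.

**Lemma 3.4.** *If two legal words have the same codes outside position $k$, then they have the same letters outside position $k$. In particular, a legal word is determined by its codes.*

### 3.2 A Counter under Assignment Constraints

A *configuration* is a list $w(1),\dots,w(m)$ of legal words. Write $j=gb+i+1$ with $0\le g<L$ and $0\le i<b$, so that digit $j$ belongs to group $g$. Fix shifts $s_{jk}\in\mathbb Z_{q_k}$. The letter $w_k(j)$ occupies a *slot* as follows:

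- $\bot$ occupies the slot $(g,i)$;
- $\mathsf C_t$ occupies the slot $(g+1,\,(t+s_{jk})\bmod q_k)$;
- any other letter occupies a *work slot* named by its code, independently of $j$.

A configuration is *feasible* if, in each position $k$, its $m$ letters occupy distinct slots. The letters $\mathsf C$ of one group reuse the slots vacated by the next group, and all digits share the work slots. This keeps the overhead in columns small.

With $W_j=(10Nd)^j$ and $P_j=5Nd\,W_j=W_{j+1}/2$, define
$$\begin{aligned}
\Phi=\sum_{j=1}^mW_j\,v(w(j))&-\sum_{j<m}P_j\,[\,w_1(j)\ne\bot\text{ and }w_d(j+1)\text{ is not a }\mathsf C\,]\\
&-\sum_{j>1}P_j\,[\,w_1(j)\text{ is a }\mathsf D\text{ and }w_d(j-1)\ne\top\,].
\end{aligned}\tag{1}$$
The first penalty keeps a digit idle unless the digit above it has claimed its slots. The second makes a digit wait until the digit below it has finished.

The *search path* starts with all digits equal to $\bot^d$ and consists of *moves*. Each move has an active digit $j$. At its start, every digit above $j$ has the form $\mathsf C^d$, every digit below $j-1$ equals $\bot^d$, and one of the following cases applies. References to digit $0$ are ignored.

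| Case | Digit $j$ | Digit $j-1$ | Move |
|---|---|---|---|
| 1 | $\mathsf A_t^d$, $t<N$ | $\bot^d$ | $j$ performs (T1) |
| 2 | $\mathsf C_t^h\mathsf B_t^{d-h}$, $h<d$ | $\bot^d$ | $j$ performs (T2) |
| 3 | $\mathsf C_t^d$ | $\top^d$ | $j$ performs (T3) |
| 4 | $\mathsf D_t^d$ | $\top^d$ | $j$ performs (T4) while $j-1$ performs (T5) |

In case 1 we take the largest $h$ such that no higher digit occupies the slot of $\mathsf C_t$ in any of the positions $1,\dots,h$. Hence, in cases 1 and 2,
$$\text{if }h<d,\text{ a higher digit occupies the slot of }\mathsf C_t\text{ in position }h+1.\tag{2}$$
A move rewrites the positions $1,\dots,d$ in turn, and all intermediate configurations belong to the path. A configuration is *at step $\kappa$*, where $0\le\kappa<d$, if $\kappa$ positions have been rewritten in the current move.

The first move is case 1 with $j=m$ and $t=0$. The moves then follow one another as follows.

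- Case 1 with $h<d$ is followed by case 2.
- Case 1 with $h=d$ is followed by case 1 for digit $j-1$, or by case 3 if $j=1$.
- Case 3 is followed by case 4.
- Cases 2 and 4 are followed by case 1 if $t+1<N$. If $t+1=N$ and $j<m$, they are followed by case 3 for digit $j+1$. If $t+1=N$ and $j=m$, the path ends, and its last configuration is regarded as being at step $0$.

The next lemma is the key property of the construction.

**Lemma 3.5.** *Every configuration on the search path is feasible. If it is at step $\kappa$ and $k\ne\kappa+1$, then it is the unique maximizer of $\Phi$ among the feasible configurations that agree with it outside position $k$.*

**Lemma 3.6.** *For some choice of the shifts, the search path has at least*
$$N^me^{-dm}\ \ge\ n_2^{\,n_1(d-1-O(\log\log n_1/\log n_1))}$$
*moves.*

### 3.3 The Affinity Tensor

We reserve $m$ digit rows $(g,i)$, with $g\in\mathbb Z_L$ and $0\le i<b$, and $d$ further rows $\rho_1,\dots,\rho_d$. We also reserve three kinds of columns:

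- columns $(g,r)$ with $1\le g\le L+4d$ and $0\le r<Q$;
- a separate set of $4Q$ work columns for each position $k$;
- columns $\gamma_1,\dots,\gamma_d$.

This uses $m+d\le n_1$ rows and $(L+8d)Q+d\le n_2$ columns.

Position $k$ of digit $j=gb+i+1$ is stored in row $((g+2k)\bmod L,\,i)$. In position $k$, the slot $(g',r)$ is the column $(g'+4k,r)$, and the $3q_k+1$ work slots are distinct columns of the $k$-th work set. In this way each code $\sigma$ defines a correspondence $f(j,k,\sigma)$, which we say has *type $k$*.

We also use the *anchors* $a_i=(\rho_i,\gamma_i)$ for $1\le i\le d$, and the correspondences $a_i'=(\rho_i,\gamma_{i-1})$ for $2\le i\le d$. A matching that contains all anchors contains no $a_i'$, whereas $\mathbf 1$ contains all of them. This lets the tensor recognize the starting point.

A *hyperedge* is a set $E$ of $d$ correspondences. Adding $E$ with a given weight means adding that weight to the $d!$ tensor entries indexed by the orderings of $E$. We add hyperedges in the following layers.

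1. **Objective layer.** For each digit $j$ and legal word $w$, with codes $\sigma_1,\dots,\sigma_d$, add $E(j,w)=\{f(j,k,\sigma_k):1\le k\le d\}$ with weight $(d-2)!\,W_j(v(w)+d)$. Each penalty in (1) depends on one code in position $1$ and one in position $d$. For each pair of codes that does not incur it, add the two correspondences together with $a_2,\dots,a_{d-1}$. The weight is the coefficient $P_j$ of that penalty.
2. **Legality layer.** Add all $E(j,w)$ again.
3. **Start layers**, for $k=d-1,\dots,1$ in this order. Start layer $k$ consists of the hyperedges $\{a_1,\dots,a_{k-1},\,f(j,k,\bot),\,a'_{k+1},\dots,a'_d\}$ for $1\le j\le m$.
4. **Anchor layer.** Add $\{a_1,\dots,a_d\}$.

In every layer after the first, each hyperedge has weight $1+d!\,\Sigma$, where $\Sigma$ is the total weight of all earlier layers.

A tuple in $M^d$ *represents* a configuration if each $\mathbf x^k$ contains all anchors and the $m$ correspondences that encode position $k$.

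**Proposition 3.7.** *The resulting tensor is an affinity tensor. Suppose that a tuple represents a configuration on the search path, at step $\kappa$ and other than the last one.*

1. *An update of block $\kappa+1$ is ascending and yields a tuple representing the next configuration.*
2. *An update of any other block changes neither the configuration nor the value of $F$.*

*Moreover, one iteration from $(\mathbf 1,\dots,\mathbf 1)$ yields a tuple representing the first configuration.*

## 4 Computational Analysis

We now return to the algorithms of [12], so $d=3$.

**Theorem 4.1.** *For every fixed $\alpha$, BCAGM3 performs at most $|M|^2+|M|+2$ iterations. There are affinity tensors on which BCAGM3 with $\alpha=0$ and Adapt-BCAGM3, started from the all-ones vector, perform $|M|^{2-o(1)}$ iterations before their first stall.*

Tying two of the arguments together halves the exponent, provided that the quadratic subproblem is solved exactly.

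**Theorem 4.2.** *Let $\Psi$ return a global maximizer of the QAP. For every fixed $\alpha$, BCAGM3+$\Psi$ performs at most $2|M|+2$ iterations. There are affinity tensors on which BCAGM3+$\Psi$ with $\alpha=0$ and Adapt-BCAGM3+$\Psi$, started from the all-ones vector, perform $|M|^{1-o(1)}$ iterations before their first stall.*

One could try to avoid these bounds by starting with the convexifying value of $\alpha$ from [12, Proposition 3.4]. Nguyen et al. observe that a large $\alpha$ tends to stop the search early. The next proposition shows that BCAGM3 then reduces to a single LAP.

**Proposition 4.3.** *Let $\mathcal F\ne0$ be a third-order affinity tensor, let $\lambda=\max_i(\sum_{j,k}\mathcal F_{ijk}^2)^{1/2}$, and let $\alpha\ge\frac{27}4\lambda$. Then every $\mathbf u\in M$ is the unique maximizer of $F_\alpha(\cdot,\mathbf u,\mathbf u)$ over $M$. Started from the all-ones vector, BCAGM3 returns a maximizer of $F(\cdot,\mathbf 1,\mathbf 1)$ after at most two iterations.*

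Finally, the large entries in Theorem 3.2 are unavoidable. If the entries are integers between $0$ and $W$, then $0\le F\le n_1^dW$ on $M^d$, so there are at most $n_1^dW$ ascending iterations. Since $|M|\ge(n_2/e)^{n_1}$, any integer affinity tensor that attains the exponent $d-1$ has entries with $\Omega(n_1\log n_2)$ bits.

## 5 Conclusion and Outlook

We have shown that block coordinate ascent on the unmodified multilinear form of fixed order $d$ takes $|M|^{d-1-o(1)}$ iterations in the worst case. For BCAGM3 with its initial phase $\alpha=0$, and for Adapt-BCAGM3, finite termination therefore cannot be strengthened even to a bound comparable with exhaustive search.

A better guarantee has to use further properties of the input. Our tensors have widely varying entries and are not built from triangle angles, so they do not conflict with the running times measured in [12]. We leave open the worst case for geometric affinities, for score functions that are already convex, and for inexact subroutines $\Psi$. We also do not know how many values of $\alpha$ the homotopy methods can visit.

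## Appendix A

### Proof of Proposition 3.1

After an update of block $k$, the value of $F$ is determined by the other $d-1$ blocks. Values never decrease once the tuple lies in $M^d$. Hence two ascending updates of block $k$ cannot have the same other blocks, which gives at most $|M|^{d-1}$ such updates for each $k$. In the same way, two ascending iterations cannot end with the same $(\mathbf x^1,\dots,\mathbf x^{d-1})$. $\square$

### Proof of Lemma 3.3

The *skeleton* of a word is obtained by replacing both $\mathsf B_t$ and $\mathsf C_t$ by $\mathsf Z_t$. A legal word at step $\kappa$ has skeleton $Y^\kappa X^{d-\kappa}$, where $X\to Y$ is one of the arcs
$$\mathsf A_t\to\mathsf Z_t,\qquad \mathsf Z_t\to\mathsf A_{t+1},\qquad \mathsf Z_t\to\mathsf D_t,\qquad \mathsf D_t\to\mathsf A_{t+1},\qquad \top\to\bot .$$
The value of a letter increases along every arc except the last. Only $\mathsf Z_t$ has two successors, and the last letter of the word decides between them: $\mathsf C_t$ permits only $\mathsf D_t$, and $\mathsf B_t$ permits only $\mathsf A_{t+1}$. Also, no legal word has a $\mathsf C$ to the right of a $\mathsf B$. These observations give statement 2.

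For statement 1, suppose first that $w$ and $w'$ have the same skeleton. Turning a $\mathsf C$ into a $\mathsf B$ lowers the value. Only the first $\mathsf B$ can be turned into a $\mathsf C$, and this is exception (a).

Now suppose that the skeletons differ. A legal skeleton has at most two constant runs.

If $\kappa=0$, this forces $k\in\{1,d\}$, and so $k=d$. The skeleton of $w'$ is then $X^{d-1}X'$ with $X'\to X$, and the value decreases. This includes $X=\bot$, where it drops from $0$ to $-1$.

If $\kappa\ge1$, the positions $\kappa$ and $\kappa+1$ determine the skeleton, and so $k=\kappa$. The new letter in the skeleton must be $X$. For $\kappa\ge2$ this holds because the first and last letters are unchanged. For $\kappa=1$ it holds because $Y$ is the only permitted successor of $X$. Thus $w'$ is at step $\kappa-1$ and has a smaller value, except in case (b). $\square$

### Proof of Lemma 3.4

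A code reveals whether its letter is $\bot$, $\top$, another $\mathsf A$, a $\mathsf B$, a $\mathsf C$ or a $\mathsf D$. By the list of transitions, this information for two positions of a legal word determines the difference of their subscripts. Hence, outside position $k$, the subscripts of the two words differ by a common integer $\delta$.

If $\bot$ or $\top$ occurs outside position $k$, then $\delta=0$. Otherwise $|\delta|<N$, and every $q_i$ with $i\ne k$ divides $\delta$. These moduli are pairwise coprime and their product is at least $N$, so $\delta=0$ by the Chinese remainder theorem [7]. The last claim follows by taking $k=1$ and $k=2$. $\square$

### Proof of Lemma 3.5

The last configuration is feasible and incurs no penalty, so its claim follows from Lemma 3.3(1). Consider any other configuration, with active digit $j$.

*Feasibility.* Fix a position. Different letters $\bot$ occupy different slots. Different letters $\mathsf C$ do so by the choice of $h$.

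A letter $\mathsf C$ belongs to some digit $i\ge j$. It could share a slot with a letter $\bot$ only if that letter belonged to the next group. All digits of that group lie above $j$ and hence contain no $\bot$.

Only digit $j$ uses work slots other than that of $\top$. The digits $j$ and $j-1$ both contain $\top$ only in case 4. There, digit $j$ has it in the positions up to $\kappa$, and digit $j-1$ in the positions after $\kappa$. Hence the configuration is feasible.

*Penalties on the path.* The second penalty in (1) is never incurred. Indeed, a first letter $\mathsf D$ occurs only in digit $j$ in cases 3 and 4, and then $w_d(j-1)=\top$.

The first penalty vanishes for digits $i\ge j$, because the digit above has the form $\mathsf C^d$. It vanishes for digits whose first letter is $\bot$. It also vanishes for digit $j-1$ in case 3, because $w_d(j)$ is a $\mathsf C$. So the only penalty on the path is $P_{j-1}$, in case 4 at step $0$.

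*Changing one letter.* Each penalty involves two different positions. Therefore, when only position $k$ varies, the change in $\Phi$ is the sum of the changes caused by the individual digits. We claim that, apart from exception (a) of Lemma 3.3,
$$\text{every legal change of }w_k(i)\text{ lowers }\Phi\text{ by at least }W_i/2.\tag{3}$$

First consider a change that lowers $v(w(i))$. It loses at least $W_i$ unless it removes a penalty. A penalty is present only in case 4 at step $0$. Then $k\ne1$, so only a change of $w_d(j)$ can remove it, and the net loss is at least $W_j-P_{j-1}=W_j/2$.

The digits taking part in the move are at step $\kappa$. All other digits have the form $\mathsf C^d$, $\bot^d$ or $\top^d$. By Lemma 3.3, the following changes remain. Each has $k=1$, and hence $\kappa\ge1$.

- A digit $i>j$ changes from $\mathsf C_t^d$ to $\mathsf D_t\mathsf C_t^{d-1}$. It gains $W_i$ and incurs $P_i$, because $w_d(i-1)\ne\top$.
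- A digit $i<j$ leaves $\bot^d$. It gains at most $2W_i$ and incurs $P_i$, because $w_d(i+1)$ is not a $\mathsf C$. To see this, note that $i+1=j$ occurs only in cases 1 and 2, where $w_d(j)$ is an $\mathsf A$ or a $\mathsf B$. Otherwise $w_d(i+1)\in\{\bot,\top\}$.
- In case 4, digit $i=j-1$ changes from $\bot\top^{d-1}$ to $\top^d$. It gains $(4Nd+d-1)W_i\le P_i-W_i$ and incurs $P_i$, because $w_d(j)$ is a $\mathsf D$.

This proves (3).

*The remaining exception.* Only digit $j$ can contain a $\mathsf B$. Its first $\mathsf B$ is in position $h+1$ in case 1, and in position $\max\{h+1,\kappa+1\}$ in case 2. Since $k\ne\kappa+1$, exception (a) requires $k=h+1$. The change gains at most $W_j$.

By (2), the result can be feasible only if some digit $i>j$ changes its letter as well. By (3), this loses at least $W_i/2>W_j$. Hence every other feasible configuration that differs only in position $k$ has a smaller value of $\Phi$. $\square$

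### Proof of Lemma 3.6

Call $(t_1,\dots,t_m)\in\{0,\dots,N-1\}^m$ *admissible* if the configuration $w(j)=\mathsf C_{t_j}^d$, $1\le j\le m$, is feasible.

Suppose that the path reaches case 1 for digit $j$ with $t=0$. We claim that it goes on to bring digit $j$ to $\top^d$ without changing the higher digits, and that it meets every admissible completion of the higher digits on the way. Indeed, digit $j$ tries $t=0,\dots,N-1$ in turn. It skips $t$ exactly when $\mathsf C_t^d$ conflicts with a higher digit. Otherwise it takes the word $\mathsf C_t^d$ and, if $j>1$, activates digit $j-1$. The claim follows by induction on $j$. Taking $j=m$, we see that each admissible tuple is reached at the end of some move.

Choose the shifts independently and uniformly. A given tuple is admissible exactly when, for every group and every $k$, the $b$ residues $t_j+s_{jk}$ modulo $q_k$ are distinct. These $dL$ events are independent. Since $b\le q_k$, each has probability
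$$\prod_{i=0}^{b-1}\Big(1-\frac i{q_k}\Big)\ge\frac{b!}{b^b}\ge e^{-b}.$$
Thus some choice of the shifts gives at least $N^me^{-dm}$ admissible tuples.

Finally, $q_1\ge n_2/(L+8d)-O(1)$. It follows that
$$m\ge n_1(1-O(1/L)),\qquad \log N\ge(d-1)(\log n_2-\log L-O(1)).$$
Since $L=\lfloor\log n_1\rfloor$ and $n_2\ge n_1$, we obtain
$$m(\log N-d)\ge n_1\log n_2\,\Big(d-1-O\Big(\frac{\log\log n_1}{\log n_1}\Big)\Big).\qquad\square$$

### Proof of Proposition 3.7

*The tensor is an affinity tensor.* We first note that $f(j,k,\sigma)$ determines $k$. This is clear for a work column. For any other column, the column group minus the row group is $2k$ or $2k+1$ modulo $L$, and these $2d$ residues are distinct because $L\ge2d$. The row then determines $j$, and the column determines $\sigma$.

Now let $k\ne k'$ and $|j-j'|\le1$. Before reduction modulo $L$, the row groups of $f(j,k,\sigma)$ and $f(j',k',\sigma')$ differ by an integer of absolute value between $1$ and $2d-1$. So the rows are distinct. If neither column is a work column, the column groups differ by at least $4-2>0$. Work columns of different types are distinct by construction. The correspondences $a_i,a_i'$ within a hyperedge also have distinct rows and columns. All weights are nonnegative, so $\mathcal F$ is an affinity tensor.

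*The layers.* For binary arguments, a hyperedge $E$ contributes its weight times its *count*. The count is the number of bijections $\pi:\{1,\dots,d\}\to E$ such that each $\mathbf x^k$ contains $\pi(k)$, and it is at most $d!$. By the choice of the weights, an update therefore maximizes the contributions of the layers lexicographically, starting with the last layer.

Since $n_1\le n_2$, the unreserved rows can always be matched. Hence a configuration is represented by some tuple exactly when it is feasible.

In a representing tuple, all digit rows of $\mathbf x^k$ carry correspondences of type $k$, and no argument contains any $a_i'$. By Lemma 3.4, $E(j,w)$ has count $1$ if $w=w(j)$ and count $0$ otherwise. Each penalty that is not incurred contributes $(d-2)!$ times its coefficient. Consequently,
$$F=\text{const}+(d-2)!\,\Phi\quad\text{on representing tuples.}\tag{4}$$

*One update.* Suppose that the blocks other than $k$ are taken from a tuple representing a configuration $\omega$. The anchor hyperedge has count $(d-1)!\sum_i\mathbf x^k_{a_i}$, so the new $\mathbf x^k$ contains all anchors. The start layers then vanish, because no argument contains $a_d'$.

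In the legality layer, a correspondence of type $k$ can be assigned only to $\mathbf x^k$. Hence $E(j,w)$ has count $1$ exactly when its codes outside position $k$ agree with those of $\omega$ and $\mathbf x^k$ contains its correspondence of type $k$. Otherwise it has count $0$. For fixed $j$, all correspondences of type $k$ lie in one row, so each digit contributes at most $1$.

The total count $m$ is attained by $\omega$, and therefore by every maximizer. By Lemma 3.4, the new tuple represents a feasible configuration that agrees with $\omega$ outside position $k$. By (4), it maximizes $\Phi$ among all such configurations.

Let $\omega$ lie on the search path at step $\kappa$. If $k\ne\kappa+1$, Lemma 3.5 gives statement 2. If $k=\kappa+1$, let $\omega'$ be the next configuration. It differs from $\omega$ only in position $k$, and it is at step $\kappa'=k\bmod d$. Since $d\ge2$, we have $k\ne\kappa'+1$. Lemma 3.5 applied to $\omega'$ shows that $\omega'$ is the unique maximizer, which gives statement 1.

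*The first iteration.* We show by induction on $k<d$ that the update of block $k$ selects all anchors and all $f(j,k,\bot)$. The anchors are selected as before.

At this update, exactly $d-k$ arguments equal $\mathbf 1$, and only these contain any $a_i'$. A hyperedge of a start layer $k'<k$ has $d-k'>d-k$ correspondences $a_i'$, so its count is zero.

In start layer $k$, the $a_i'$ use up all the arguments $\mathbf 1$. By induction, the earlier blocks contain no correspondence of type $k$. The total count of this layer is therefore
$$(k-1)!\,(d-k)!\sum_{j=1}^m\mathbf x^k_{f(j,k,\bot)},$$
which is maximal exactly when $\mathbf x^k$ contains every $f(j,k,\bot)$.

The blocks $1,\dots,d-1$ now agree with a tuple representing the first configuration. By statement 2, the update of block $d$ completes such a tuple. $\square$

### Proof of Theorem 3.2

Choose the shifts as in Lemma 3.6. Since $|M|\le n_2^{n_1}$, the search path has at least $K$ moves for suitable $c$ and $n_0$.

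By Proposition 3.7, the first iteration reaches the beginning of the path. It changes the value of $F$, because every count equals $d!$ at $(\mathbf 1,\dots,\mathbf 1)$, while the start layers vanish afterwards. Until the path ends, each further iteration is ascending and carries out one move. This proves statement 1.

For statement 2, start from a tuple representing the first configuration. Each update either leaves the configuration unchanged or is ascending and advances it by one step. No tuple before the end of the path is a blockwise maximum.

For statement 3, there are $O(N)$ legal words, and $O(Q^2)$ pairs of codes for each penalty. This gives $O(m(N+Q^2))$ hyperedges. The weights in the objective layer are $O(W_{m+1})$. Each of the $d+1$ later layers multiplies the total weight by at most a polynomial in $n_2$. Hence every entry has $O(m\log N+\log n_2)=O(n_1\log n_2)$ bits. $\square$

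### Proof of Theorem 4.1

After the first iteration, $F_\alpha$ never decreases. An iteration that does not stall is then ascending, and it ends with a value determined by its first two blocks. So there are at most $|M|^2$ such iterations. Each restart strictly increases the value to $F_\alpha(\mathbf u,\mathbf u,\mathbf u)$, so there are at most $|M|$ restarts. Adding the first and the last iteration gives the upper bound.

Until the first stall, both algorithms perform ordinary iterations on $F$. The lower bound is therefore Theorem 3.2(1) with $d=3$. $\square$

### Proof of Theorem 4.2

An iteration ends with the value $\max_{\mathbf y\in M}F_\alpha(\mathbf x,\mathbf y,\mathbf y)$, which depends only on $\mathbf x$. The preceding argument thus gives the bound $2|M|+2$.

For the lower bound, carry out the construction for $d=2$ on $n_1-3$ rows and $n_2-3$ columns. Use one spare row and one spare column as $\rho_3$ and $\gamma_3$, which defines $a_3$ and $a_3'$. Let $p,p'$ be the correspondences between another spare row and the two remaining spare columns. We build a third-order affinity tensor from the following layers:

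1. $\{p',a_1,a_2\}$, with weight $1$;
2. $E\cup\{p\}$ for each hyperedge $E$ of the objective layer, with seven times its weight;
3. $E\cup\{p\}$ for each hyperedge $E$ of the legality layer;
4. $\{p',a_2',a_3'\}$ and all $\{f(j,1,\bot),a_2',a_3'\}$;
5. $\{a_1,a_2,a_3\}$.

The weights in layers 3–5 follow the rule of Section 3.3. Layer 1 contributes at most $6$, so maximization is again lexicographic.

Layer 5 makes every update select all three anchors. For an update of $\mathbf y$, this holds because the count is $2\sum_{i<i'}\mathbf y_{a_i}\mathbf y_{a_{i'}}$. In the first update, layer 4 makes $\mathbf x$ contain $p'$ and all $f(j,1,\bot)$. Afterwards, layer 4 vanishes.

Consider a hyperedge $\{f,f',p\}$ of layer 2 or 3, where $f$ has type $1$ and $f'$ has type $2$. Suppose that $\mathbf x$ contains $p'$ and that its digit rows have type $1$. Then $\mathbf x$ contains neither $f'$ nor $p$, so the count at $(\mathbf x,\mathbf y,\mathbf y)$ is $2\mathbf x_f\mathbf y_{f'}\mathbf y_p$. Hence the optimal $\mathbf y$ contains $p$ and performs the update of block $2$ from Proposition 3.7.

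Given such a $\mathbf y$, the correspondence $f$ can be assigned only to $\mathbf x$, and the count is $2\mathbf x_f\mathbf y_{f'}$. Hence the next $\mathbf x$ performs the update of block $1$. Layer 1 has count $2\mathbf x_{p'}$, so this $\mathbf x$ again contains $p'$.

By induction, the run follows the search path for $d=2$, with values $\text{const}+14\Phi$. The first iteration does not stall, for the same reason as in Theorem 3.2. Lemma 3.6 now gives $|M|^{1-o(1)}$ iterations before the first stall. $\square$

### Proof of Proposition 4.3

For $\mathbf x\in M$ we have $\langle\bar{\mathbf e}_i,\mathbf x\rangle=(n_1+2\mathbf x_i)/3$, and $\langle\bar{\mathbf e}_i,\mathbf 1\rangle=(n+2)/3$. Hence $G(\cdot,\mathbf 1,\mathbf 1)$ is constant on $M$. If $\mathbf x,\mathbf u\in M$ differ in $r\ge1$ rows, then
$$G(\mathbf u-\mathbf x,\mathbf u,\mathbf u)=\tfrac8{27}\,r(n_1+1),\qquad G(\mathbf u-\mathbf x,\mathbf u,\mathbf 1)=\tfrac4{27}\,r(n+2).$$
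Nonnegativity of $\mathcal F$ and the Cauchy–Schwarz inequality give
$$F(\mathbf x-\mathbf u,\mathbf u,\mathbf u)\le r\lambda n_1,\qquad F(\mathbf x-\mathbf u,\mathbf u,\mathbf 1)\le r\lambda\sqrt{n_1n}\le r\lambda n .$$
Since $\alpha\ge\frac{27}4\lambda>0$, the matching $\mathbf u$ is the unique maximizer of both $F_\alpha(\cdot,\mathbf u,\mathbf u)$ and $F_\alpha(\cdot,\mathbf u,\mathbf 1)$.

From the all-ones start, the first update therefore selects a maximizer $\mathbf u$ of $F(\cdot,\mathbf 1,\mathbf 1)$, and every later update returns the same $\mathbf u$. The algorithm stalls by its second iteration and returns $\mathbf u$. $\square$
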